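# Sharp Hölder thresholds for the generic convergence of the componentwise Dinkelbach algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the componentwise Dinkelbach algorithm for minimizing a ratio $A/B$ on $D_1\times D_2$. Here $D_1$ is an arbitrary set, $D_2\subset\mathbb R^m$ is bounded, $A$ is bounded below, and $B$ lies between two positive constants. Suppose that, up to an arbitrary function of $y$ alone, the ratio has a bounded $\alpha$-Hölder gradient in $y$, uniformly in $x$. If $\alpha>1-\frac1{2m}$, we prove that for almost every $b\in\mathbb R^m$ the algorithm applied to $A/B-\langle b,y\rangle$ generates a convergent sequence $(y_k)$, for every starting point and every choice of minimizers. For runs whose steps tend to zero, $\alpha>1-\frac2m$ suffices. No contraction, convexity or Kurdyka–Łojasiewicz assumption is needed. Neither threshold can be lowered: below each one, the corresponding conclusion fails for a set of vectors $b$ of positive measure. The two endpoint exponents remain open.

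**KEYWORDS** Fractional optimization; Dinkelbach type algorithm; partial minimizer; alternating minimization; generic convergence

**AMS SUBJECT CLASSIFICATIONS** 90C32; 90C26; 49M37; 58K05

## 1. Introduction and preliminaries

Ratios appear as objective functions whenever an outcome is measured against a resource. When the variables fall into two groups, it is natural to optimize one group at a time. Günther, Orzan and Precup [1] combined this idea with the parametric method of Dinkelbach [2]. The values generated by their componentwise algorithm always converge. The main question is whether the iterates do.

In what follows, $D_1$ is a nonempty set, for instance a subset of a normed space, and $D_2\subset\mathbb R^m$ is nonempty and bounded. The functions $A,B:D_1\times D_2\to\mathbb R$ are such that $A$ is bounded below and $0<c\le B\le C$. We write $f=A/B$ and consider, for $b\in\mathbb R^m$, the fractional problem

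$$
f_b(x,y):=f(x,y)-\langle b,y\rangle=\frac{A_b(x,y)}{B(x,y)}\longrightarrow\min_{D_1\times D_2},\qquad A_b:=A-\langle b,y\rangle B. \tag{$P_b$}
$$

A point is a *partial minimizer* if $f_b$ cannot be decreased by changing only one of its two components. It is an *$\eta$-partial minimizer* if no such change decreases $f_b$ by more than $\eta$.

For $B=1$ the algorithm is alternating minimization, whose cluster points have long been studied [3,4]. Convergence of the whole sequence is more delicate. In [1, Theorem 4.4] it follows from a contraction condition. Other results for alternating and fractional methods rely on the Kurdyka–Łojasiewicz inequality [5–8]. Some restriction is necessary, since Bolte and Pauwels [9] found convex functions of class $C^k$ in the plane on which alternating minimization does not converge.

We ask whether such failures are exceptional. Generic nondegeneracy under linear perturbations is known for smooth programs [10], for convex and lower-$C^2$ functions [11], and for semialgebraic problems [12]. Our setting has none of these structures, and we determine how much smoothness generic convergence requires. For $\alpha\in(0,1]$, the hypothesis is the following.

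**(H$_\alpha$)** One has $f(x,y)=H(x,y)+h(y)$, where $h:D_2\to\mathbb R$ is arbitrary, and there are $L\ge1$ and vectors $q(x,y)\in\mathbb R^m$ with $|q(x,y)|\le L$ such that

$$
H(x,y')\le H(x,y)+\langle q(x,y),y'-y\rangle+L|y'-y|^{1+\alpha}\qquad(x\in D_1,\ y,y'\in D_2).
$$

**Remark 1.1:** The hypothesis holds with $h=0$ if $A(x,\cdot)$ and $B(x,\cdot)$ extend to $\mathbb R^m$ with $\alpha$-Hölder gradients, and if their values and gradients on $D_2$ and their Hölder constants are bounded uniformly in $x$. It requires no regularity in $x$. For the conclusions below, $D_2$ need not be convex or closed.

Under (H$_\alpha$), we obtain the following results.

1° If $\alpha>1-\frac1{2m}$, then for almost every $b$ the sequence $(y_k)$ converges in every run of the algorithm (Theorem 4.1).

2° If $\alpha>1-\frac2m$, then for almost every $b$ it converges in every run with $y_k-y_{k-1}\to0$ (Theorem 4.2).

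3° Each statement is false for every positive $\alpha$ below its threshold. This holds even with compact sets, continuous $A$, $B=1$, and unique minimizers along the run (Theorem 5.3).

Thus $\alpha=1$ suffices in every dimension, and no smaller exponent does. For smooth data on compact finite-dimensional sets, perturbing both variables gives convergence of $(x_k,y_k)$ to a partial minimizer (Corollary 4.3).

**Remark 1.2:** These results do not contain [1, Theorem 4.4], which treats a fixed problem in Hilbert spaces. We do not decide the cases $\alpha=1-\frac1{2m}$ and $\alpha=1-\frac2m$. Sharpness refers to the class (H$_\alpha$). It is not claimed for problems with convex subproblems or with joint smoothness in $(x,y)$.

The proofs use several ideas from elsewhere. Our covering lemma combines the parametrization of Minty [13] with the cap covering technique of Ewald, Larman and Rogers [14]. Fu, Pokorný and Rataj [15] used that technique to obtain Minkowski content bounds for differences of convex functions. Counting nearly critical points follows Yomdin [16]. The second threshold comes from Córdoba's argument for the planar Kakeya problem [17]. The counterexamples use nested cubes in the manner of Whitney [18].

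Section 2 shows that partial minimizers are generically distinguished by their values. Section 3 recalls the algorithm, and Section 4 proves its convergence. Section 5 establishes sharpness and ends with an application to DC programming.

## 2. Relationships between partial minimizers and their values

In Sections 2–4 we assume (H$_\alpha$). Since $L$ may be enlarged, we may suppose that $|y|\le L$ on $D_2$, and it suffices to treat $|b|\le L$. The notation $s\lesssim t$ means that $s$ is at most $t$ times a constant depending only on $m,\alpha,L$. For $E\subset\mathbb R^m$, $|E|$ denotes outer Lebesgue measure. Put

$$
\varphi(y):=\inf_{x\in D_1}H(x,y),\qquad \Phi:=\varphi+h .
$$

Both functions are finite on $D_2$.

**Definition 2.1:** A pair $(y,v)\in D_2\times\mathbb R$ is *$\eta$-critical for $b$* if there is $x\in D_1$ such that

$$
f_b(x,y)\le v,\qquad f_b(x',y)\ge v-\eta,\qquad f_b(x,y')\ge v-\eta\qquad(x'\in D_1,\ y'\in D_2). \tag{1}
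$$

We denote by $\mathcal C(b,v)$ the set of $y\in\mathbb R^m$ such that $(y,v)$ is a limit of $\eta_j$-critical pairs for $b$, with $\eta_j\to0$.

In particular, $\mathcal C(b,v)$ contains the second component of every partial minimizer of $f_b$ with value $v$.

**Lemma 2.2:** *Let $\delta\in(0,1]$ and $\eta=\delta^{1+\alpha}$. Partition $\mathbb R^m$ into half-open cubes $J$ of side $\delta^\alpha$. There are finite sets $P_J\subset D_2$, with cardinalities $M_J$, such that*

$$
\sum_J M_J\lesssim\delta^{-m} \tag{2}
$$

*and the following holds. If $b\in J$, $|b|\le L$, and $(y,v)$ is $\eta$-critical for $b$, then some $z\in P_J$ satisfies*

$$
|y-z|\lesssim\delta,\qquad |v-\Phi(z)+\langle b,z\rangle|\lesssim\eta. \tag{3}
$$

**Proof:** *Step 1: approximate subgradients.* Set $K=\delta^{\alpha-1}$ and $\varepsilon=(L+1)\eta$. On $D_2$, define

$$
u=h+LK|\cdot|^2,\qquad w=-\varphi+LK|\cdot|^2,
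$$

so that $u-w=\Phi$. For $\gamma>0$, let $U_\gamma(y)$ be the compact convex set of vectors $\xi$ such that $|\xi|\le 2L+2L^2K$ and

$$
u(y')\ge u(y)+\langle\xi,y'-y\rangle-\gamma\qquad(y'\in D_2).
$$

Define $W_\gamma(y)$ in the same way from $w$.

Let $(y,v)$ be $\eta$-critical for $b$, take $x$ as in (1), and put $q=q(x,y)$. The first two inequalities in (1) give

$$
H(x,y)\le\varphi(y)+\eta,\qquad v-\eta\le\Phi(y)-\langle b,y\rangle\le v. \tag{4}
$$

Since $t^{1+\alpha}\le Kt^2+\eta$ for $t\ge0$, hypothesis (H$_\alpha$), together with (1) and (4), yields

$$
\begin{aligned}
h(y')&\ge h(y)+\langle b-q,y'-y\rangle-LK|y'-y|^2-\varepsilon,\\
\varphi(y')&\le \varphi(y)+\langle q,y'-y\rangle+LK|y'-y|^2+\varepsilon .
\end{aligned}
$$

Taking $\xi=b-q+2LKy$ and $\zeta=-q+2LKy$, we obtain

$$
b=\xi-\zeta,\qquad \xi\in U_\varepsilon(y),\quad \zeta\in W_\varepsilon(y). \tag{5}
$$

*Step 2: a packing.* Let $Y$ be the set of $y\in D_2$ for which both $U_\varepsilon(y)$ and $W_\varepsilon(y)$ are nonempty. For $y\in Y$, write $U(y)=U_{2\varepsilon}(y)$ and $W(y)=W_{2\varepsilon}(y)$. Let $\xi_y$ and $\zeta_y$ be their centroids, taken in their affine hulls.

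A compact convex set $G\subset\mathbb R^m$ with centroid $0$ satisfies $-G\subset mG$ (see [19]). Hence, with $\theta=1/(2m+2)$,

$$
\xi_y+2\theta\,(U(y)-U(y))\subset U(y), \tag{6}
$$

and likewise for $W(y)$. With $\mathbb B$ the closed unit ball, define

$$
S(y)=(U(y)-U(y))+(W(y)-W(y))+\delta^\alpha\mathbb B,\qquad T(y)=Ky+\xi_y+\zeta_y+\theta S(y).
$$

All the sets $T(y)$ lie in one ball of radius $\lesssim K$, and each contains a ball of radius $\theta\delta^\alpha$. We can therefore choose a finite maximal family of pairwise disjoint sets $T(z)$, $z\in Z\subset Y$. It satisfies

$$
\sum_{z\in Z}|S(z)|\lesssim K^m. \tag{7}
$$

*Step 3: comparison with the packing.* Given $y\in Y$, choose $z\in Z$ such that $T(y)$ meets $T(z)$, and put $\Delta=y-z$. Then

$$
K\Delta+(\xi'-\xi'')+(\zeta'-\zeta'')\in2\delta^\alpha\mathbb B \tag{8}
$$

for some $\xi'\in\xi_y+\theta(U(y)-U(y))$, $\xi''\in U(z)$, and analogous $\zeta',\zeta''$. Adding the inequalities that define $U(y)$ and $U(z)$ gives

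$$
\langle\xi-\xi'',\Delta\rangle\ge-4\varepsilon\qquad(\xi\in U(y)), \tag{9}
$$

and the same holds for $W$.

Take the inner product of (8) with $\Delta$. By (9), we get $K|\Delta|^2\le8\varepsilon+2\delta^\alpha|\Delta|$, so $|\Delta|\lesssim\delta$. The same inner product now gives

$$
\langle\xi'-\xi'',\Delta\rangle\lesssim\eta,\qquad \langle\zeta'-\zeta'',\Delta\rangle\lesssim\eta .
$$

Let $\xi\in U(y)$. By (6), the point $\xi'-\theta(\xi-\xi')$ also belongs to $U(y)$. Applying (9) to it gives $\langle\xi-\xi',\Delta\rangle\lesssim\eta$, and therefore $\langle\xi-\xi'',\Delta\rangle\lesssim\eta$. Since

$$
\langle\xi'',\Delta\rangle-2\varepsilon\le u(y)-u(z)\le\langle\xi,\Delta\rangle+2\varepsilon,
$$

we obtain the first of the following estimates. The second follows in the same way for $\zeta\in W(y)$:

$$
|u(y)-u(z)-\langle\xi,\Delta\rangle|\lesssim\eta,\qquad |w(y)-w(z)-\langle\zeta,\Delta\rangle|\lesssim\eta. \tag{10}
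$$

Together with (4) and (5), this proves (3).

*Step 4: counting cubes.* By (10), there is a constant $N\ge1$, with $N\lesssim1$, such that $U(y)\subset U_{N\varepsilon}(z)$ and $W(y)\subset W_{N\varepsilon}(z)$. For each $z\in Z$, fix $\xi_z^0\in U_\varepsilon(z)$ and $\zeta_z^0\in W_\varepsilon(z)$. If $\xi\in U(y)$, then $\xi_z^0+(\xi-\xi_z^0)/N\in U(z)$. The analogous statement holds for $\zeta$. Thus (5) implies

$$
b\in\xi_z^0-\zeta_z^0+NS(z).
$$

Put $z$ in $P_J$ whenever $J$ meets this set. Since $S(z)$ is convex and contains $\delta^\alpha\mathbb B$, all such cubes lie in $\xi_z^0-\zeta_z^0+(N+\sqrt m)S(z)$. Their number is $\lesssim|S(z)|\delta^{-\alpha m}$. Now (7) gives (2). ∎

**Theorem 2.3:** *If $\alpha>1-\frac1{2m}$, then for almost every $b$ each of the sets $\mathcal C(b,v)$, $v\in\mathbb R$, has at most one point.*

**Proof:** Fix $r>0$. Let $E$ consist of the vectors $b$, $|b|\le L$, for which some $\mathcal C(b,v)$ has two points at distance greater than $r$. It suffices to show that $|E|=0$.

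Apply Lemma 2.2 with small $\delta$. For $b\in E\cap J$, approximate the two points by $\eta$-critical pairs whose values are within $\eta$ of $v$. By (3), there are $z,z'\in P_J$ with

$$
|z-z'|\ge r/2,\qquad |\Phi(z)-\Phi(z')-\langle b,z-z'\rangle|\lesssim\eta .
$$

For fixed $z,z'$, this confines $b$ to a slab of width $\lesssim\eta/r$. The slab meets $J$ in measure $\lesssim|J|\delta/r$. Consequently,

$$
|E\cap J|\lesssim|J|\min\{1,M_J^2\delta/r\}\le|J|\,M_J\sqrt{\delta/r}.
$$

Summing and using (2), we get $|E|\lesssim r^{-1/2}\delta^{1/2-m(1-\alpha)}$. The exponent is positive, so letting $\delta\to0$ proves the assertion. ∎

**Theorem 2.4:** *If $\alpha>1-\frac2m$, then for almost every $b$ each of the sets $\mathcal C(b,v)$, $v\in\mathbb R$, is totally disconnected.*

**Proof:** If a connected set has more than one point, its projection on some coordinate axis contains an interval with rational endpoints. Fix an axis, say the first, and such an interval $I$ of length $r>0$. Let $E$ consist of the vectors $b$, $|b|\le L$, for which the projection of some $\mathcal C(b,v(b))$ contains $I$. It suffices to show that $|E|=0$.

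Take $1/\delta$ to be a large integer, and let $b\in E\cap J$. Apply (3) to points of $\mathcal C(b,v(b))$ whose first coordinates form a grid in $I$, with spacing a sufficiently large multiple of $\delta$. This produces a set $Q(b)\subset P_J$ whose first coordinates are $\delta$-separated and which satisfies

$$
r/\delta\lesssim\#Q(b)\lesssim1/\delta,\qquad |v(b)-\Phi(z)+\langle b,z\rangle|\lesssim\eta\quad(z\in Q(b)). \tag{11}
$$

Divide $J$ into cubes of side $\eta$. They form $\delta^{1-m}$ columns parallel to the first axis, each containing $1/\delta$ cubes. Suppose that $n$ cubes of a given column meet $E$. Index them by their positions $i$ in the column, and choose a point $b^i\in E$ in each.

If $i\ne j$ and $z\in Q(b^i)\cap Q(b^j)$, then (11) gives

$$
|v(b^i)-v(b^j)+(i-j)\eta z_1|\lesssim\eta .
$$

Hence $z_1$ lies in an interval of length $\lesssim1/|i-j|$. It follows, also for $i=j$, that

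$$
\#\bigl(Q(b^i)\cap Q(b^j)\bigr)\lesssim\frac1{\delta(1+|i-j|)} .
$$

By the Cauchy–Schwarz inequality on $P_J$,

$$
\Bigl(\frac{nr}\delta\Bigr)^2\lesssim\Bigl(\sum_i\#Q(b^i)\Bigr)^2\le M_J\sum_{i,j}\#\bigl(Q(b^i)\cap Q(b^j)\bigr)\lesssim M_J\,\frac n\delta\log\frac1\delta .
$$

Thus $n\lesssim r^{-2}M_J\,\delta\log(1/\delta)$. Summing over the columns gives $|E\cap J|\lesssim r^{-2}|J|M_J\,\delta^2\log(1/\delta)$. By (2),

$$
|E|\lesssim r^{-2}\delta^{2-m(1-\alpha)}\log(1/\delta),
$$

which tends to zero with $\delta$. ∎

## 3. The componentwise Dinkelbach algorithm

The following is [1, Algorithm 3.2], applied to $(P_b)$.

**Algorithm 3.1:**

*Step 0.* Choose $(x_0,y_0)\in D_1\times D_2$ and put $\lambda_0=f_b(x_0,y_0)$.

*Step $k\ge1$.* With $G_k=A_b-\lambda_{k-1}B$, choose successively

$$
x_k\in\operatorname*{argmin}_{D_1}G_k(\cdot,y_{k-1}),\qquad y_k\in\operatorname*{argmin}_{D_2}G_k(x_k,\cdot),
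$$

and put $\lambda_k=f_b(x_k,y_k)$.

A *run* is any infinite sequence obtained in this way. No rule for breaking ties is imposed. Sufficient conditions for the existence of the minimizers are given in [1, Proposition 3.1].

**Lemma 3.2:** *In every run, $(\lambda_k)$ is nonincreasing and converges to some $\lambda^*\in\mathbb R$. Put*

$$
\eta_k=\frac Cc(\lambda_{k-1}-\lambda_k).
$$

*Then (1) holds with $(x,y,v,\eta)=(x_k,y_{k-1},\lambda_{k-1},\eta_k)$. In particular, every cluster point of $(y_k)$ belongs to $\mathcal C(b,\lambda^*)$.*

**Proof:** As in [1, Theorem 4.1],

$$
G_k(x_k,y_k)\le G_k(x_k,y_{k-1})\le G_k(x_{k-1},y_{k-1})=0 .
$$

Since $G_k=B(f_b-\lambda_{k-1})$, we get $\lambda_k\le\lambda_{k-1}$ and $f_b(x_k,y_{k-1})\le\lambda_{k-1}$. The function $f_b$ is bounded below, so $(\lambda_k)$ converges.

All values of $G_k(\cdot,y_{k-1})$ and of $G_k(x_k,\cdot)$ are at least $G_k(x_k,y_k)$, which is at least $-C(\lambda_{k-1}-\lambda_k)$. Division by $B\ge c$ gives the remaining inequalities in (1). Finally, $\eta_k\to0$. ∎

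## 4. Convergence for almost every linear perturbation

**Theorem 4.1:** *Assume (H$_\alpha$) with $\alpha>1-\frac1{2m}$. For almost every $b\in\mathbb R^m$, every run of Algorithm 3.1 has a limit $y^*=\lim y_k$.*

*Suppose in addition that $D_1$ is a compact metric space, $D_2$ is compact, and $A,B$ are continuous. Then, for every cluster point $x^*$ of $(x_k)$, the pair $(x^*,y^*)$ is a partial minimizer of $f_b$ with value $\lambda^*$.*

**Proof:** The sequence $(y_k)$ is bounded. By Lemma 3.2 and Theorem 2.3, it has only one cluster point. For the last assertion, pass to the limit in (1) along a subsequence. ∎

**Theorem 4.2:** *Assume (H$_\alpha$) with $\alpha>1-\frac2m$. For almost every $b\in\mathbb R^m$, the sequence $(y_k)$ converges in every run of Algorithm 3.1 for which $y_k-y_{k-1}\to0$.*

**Proof:** A bounded sequence in $\mathbb R^m$ whose steps tend to zero has a connected set of cluster points. Apply Lemma 3.2 and Theorem 2.4. ∎

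**Remark 4.1:** Under the compactness and continuity assumptions of Theorem 4.1, the steps tend to zero whenever every $f_b(x,\cdot)$ has a unique minimizer. Indeed, both $y_{k-1}$ and $y_k$ minimize $f_b(x_k,\cdot)$ up to $\eta_k$. This applies when $D_2$ is convex and $f$ is strictly convex in $y$.

**Corollary 4.3:** *Let $D_1\subset\mathbb R^n$ and $D_2\subset\mathbb R^m$ be compact. Suppose that $A,B$ are restrictions of functions on $\mathbb R^{n+m}$ with $\alpha$-Hölder gradients, where*

$$
\alpha>1-\frac1{2\max\{n,m\}}.
$$

*For almost every $(a,b)$, distinct partial minimizers of $A/B-\langle a,x\rangle-\langle b,y\rangle$ have distinct values, and every run of the algorithm for this ratio converges to a partial minimizer.*

**Proof:** Consider the set of $(a,b)$ admitting two partial minimizers with equal values and $|y-y'|\ge1/j$. It is closed, by compactness and continuity. Its section at each $a$ is null by Theorem 2.3, so the set is null by Fubini's theorem. Take the union over $j\ge1$, and repeat the argument with $x$ and $y$ exchanged. This proves the first assertion.

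By Lemma 3.2, every cluster point of $(x_k,y_{k-1})$ is a partial minimizer with value $\lambda^*$. There is only one such point. ∎

The covering lemma also bounds the number of iterations, on average over $b$ and uniformly over runs.

**Proposition 4.4:** *Assume (H$_\alpha$), and let $0<\eta\le1/2$. There is a measurable function $N\ge0$ on $\{|b|\le L\}$ such that, in every run, $(x_k,y_{k-1})$ fails to be an $\eta$-partial minimizer for at most*

$$
\frac Cc\bigl(\lambda_0-\inf f_b+N(b)\bigr)
$$

*indices $k$. Moreover,*

$$
\int N(b)\,db\lesssim
\begin{cases}
\log(1/\eta),&\alpha=1,\\
\eta^{-m(1-\alpha)/(1+\alpha)},&\alpha<1.
\end{cases}
$$

**Proof:** By Lemma 3.2, it suffices to count the indices with $\eta_k>\eta$. At most $(C/c)(\lambda_0-\inf f_b)$ of them have $\eta_k>1$.

For an integer $j\ge0$, apply Lemma 2.2 with $\delta^{1+\alpha}=2^{-j}$, and let $J$ be the cube containing $b$. The values $\lambda_{k-1}$ for which $2^{-j-1}<\eta_k\le2^{-j}$ lie in $M_J$ intervals of length $\lesssim2^{-j}$. They are also separated by at least $(c/C)2^{-j-1}$. Their number is therefore $\lesssim(C/c)M_J$.

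By (2), the integral of $M_J$ with respect to $b$ is $\lesssim2^{jm(1-\alpha)/(1+\alpha)}$. Sum over $0\le j<\log_2(1/\eta)$. ∎

## 5. Sharpness of the thresholds

We first show that a suitable sequence of critical points of one function can be realized as a run. We then construct such sequences for many vectors $b$ at once. In this section $0<\alpha<1$, and implicit constants may depend on the fixed parameters of the construction.

**Lemma 5.1:** *Let $F$ have an $\alpha$-Hölder gradient on a closed ball $D_2\subset\mathbb R^m$. Let $p_k:[0,1)^m\to D_2$, $k\ge0$, be Borel maps with ranges $\Pi_k$. Suppose that:*

(a) *$\nabla F(p_k(b))=b$;*

(b) *$v_k(b):=F(p_k(b))-\langle b,p_k(b)\rangle$ is strictly decreasing in $k$;*

(c) *$r_k:=\operatorname{dist}(\Pi_k,\bigcup_{j>k}\Pi_j)>0$.*

*Then there are a compact set $D_1\subset\mathbb R^{2m+1}$, a continuous function $A$ on $D_1\times D_2$, and a set $E$ of positive measure with the following properties. The gradients $\nabla_yA(x,\cdot)$ are uniformly bounded and uniformly $\alpha$-Hölder. For $B=1$ and $b\in E$, the run starting with $y_0=p_0(b)$ has unique minimizers at every step and satisfies $y_k=p_k(b)$.*

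**Proof:** By Lusin's theorem, all the maps $p_k$ are continuous on some compact set $E\subset[0,1)^m$ of positive measure. For $p,p'\in D_2$, put $d(y)=\operatorname{dist}(y,\{p,p'\})$ and

$$
\omega(y;p,p')=\bigl(|y-p|^{-2}+|y-p'|^{-2}\bigr)^{-(1+\alpha)/2},
$$

with value zero when $d(y)=0$. This function is continuous in all its arguments. Direct differentiation, away from $p,p'$, gives

$$
\tfrac12d^{1+\alpha}\le\omega\le d^{1+\alpha},\qquad|\nabla\omega|\lesssim d^\alpha,\qquad\|\nabla^2\omega\|\lesssim d^{\alpha-1}.
$$

Hence $\nabla\omega$ is $\alpha$-Hölder, uniformly in $p,p'$. To see this, use the last bound when $|y-y'|\le d(y)/2$ and the gradient bound otherwise.

Choose $s_k$ strictly decreasing to zero with $s_k<r_k^{1+\alpha}$. Let $D_1$ be the closure of the set of points

$$
x^k(b)=(p_k(b),p_{k+1}(b),s_k),\qquad b\in E,\ k\ge0 .
$$

Taking the closure only adds limits along sequences with $k\to\infty$. Let $L_0$ be a Hölder constant of $\nabla F$, and define

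$$
A((p,p',s),y)=F(y)+2(L_0+1)\,\omega(y;p,p')+s .
$$

Fix $b\in E$ and $y=p_k(b)$. Then $A(x^k(b),y)=F(y)+s_k$, and every other point of $D_1$ gives a larger value:

- For points of index less than $k$, the last coordinate exceeds $s_k$.
- For $x^k(b')$ with $b'\ne b$, condition (a) gives $\omega>0$.
- For larger indices and for limit points, condition (c) gives $2\omega\ge r_k^{1+\alpha}>s_k$.

Thus the $x$-step selects $x^k(b)$.

Next, expand $F$ at the nearer of $p_k(b)$ and $p_{k+1}(b)$, whose index we call $j$. By (a),

$$
A(x^k(b),y)-\langle b,y\rangle\ge s_k+v_j(b)+d(y)^{1+\alpha}\qquad(y\in D_2),
$$

with equality at these two points. By (b), the unique minimizer is $p_{k+1}(b)$. ∎

To construct $F$, fix an even integer $R\ge8$ and put $\delta_j=R^{-j}$. Consider a rooted tree in which each node has at most $(R/2)^d$ children. Assign a closed unit cube in $\mathbb R^d$ to the root.

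If a node $\nu$ of generation $j$ has a cube $Q_\nu$ of side $\delta_j$, divide $Q_\nu$ into $(R/2)^d$ equal cubes. Assign different ones to the children of $\nu$, and shrink each by a factor of two about its centre. Distinct cubes of generation $j$ are then at distance at least $\delta_j$. Write $y_\nu$ for the centre of $Q_\nu$.

Suppose each node has a slope $b_\nu\in\mathbb R^d$, equal to zero at the root, and each child $\nu'$ has an offset $o_{\nu'}\in\mathbb R$. Starting with zero at the root, define affine functions by

$$
\ell_{\nu'}(y)=\ell_\nu(y_{\nu'})+o_{\nu'}+\langle b_{\nu'},y-y_{\nu'}\rangle .
$$

The quantities $V_\nu(b):=\ell_\nu(y_\nu)-\langle b,y_\nu\rangle$ satisfy

$$
V_{\nu'}(b)=V_\nu(b)+o_{\nu'}+\langle b_\nu-b,y_{\nu'}-y_\nu\rangle. \tag{12}
$$

**Lemma 5.2:** *Suppose that $|b_{\nu'}-b_\nu|\lesssim\delta_j^\alpha$ and $|o_{\nu'}|\lesssim\delta_j^{1+\alpha}$ whenever $\nu'$ is a child of a node $\nu$ of generation $j$. Then there is a function $F$ on $\mathbb R^d$, supported in the root cube and having an $\alpha$-Hölder gradient, such that along every infinite branch*

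$$
F(y)=\lim\ell_\nu(y_\nu),\qquad\nabla F(y)=\lim b_\nu,\qquad\text{where }y=\lim y_\nu .
$$

**Proof:** By scaling a fixed smooth cutoff, choose $\chi_{\nu'}$ equal to one near $Q_{\nu'}$ and supported inside the doubled cube. Let $F_j$ be the sum of $\chi_{\nu'}(\ell_{\nu'}-\ell_\nu)$ over all children $\nu'$ of nodes $\nu$ of generation $j$. The supports in this sum are disjoint, so $\|\nabla^iF_j\|_\infty\lesssim\delta_j^{1+\alpha-i}$ for $i=0,1,2$. Thus $F=\sum_jF_j$ is of class $C^1$, and

$$
|\nabla F(y)-\nabla F(y')|\lesssim\sum_j\min\{\delta_j^\alpha,\delta_j^{\alpha-1}|y-y'|\}\lesssim|y-y'|^\alpha .
$$

Near a cube $Q_\nu$ of generation $j$, the sum $\sum_{i<j}F_i$ equals $\ell_\nu$. Passing to the limit proves the assertion. ∎

**Theorem 5.3:** *In each of the following cases, there are compact sets $D_1\subset\mathbb R^{2m+1}$ and $D_2\subset\mathbb R^m$, with $D_2$ a ball, and a continuous $A$ such that (H$_\alpha$) holds with $B=1$ and $h=0$. The gradients $\nabla_yA(x,\cdot)$ are uniformly $\alpha$-Hölder.*

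1° *If $0<\alpha<1-\frac1{2m}$, then for every $b$ in a set of positive measure there is a run in which $(y_k)$ does not converge.*

2° *If $0<\alpha<1-\frac2m$, the same holds with $y_k-y_{k-1}\to0$.*

*Both subproblems have unique solutions at every step of these runs.*

**Proof:** Both constructions use parameters $(b,i)$, where $b=(b_1,b_\perp)\in[0,1)^m$ and $i\ge1$ is an integer. Put $\sigma_j=1$ if $j=i$ and $\sigma_j=0$ otherwise.

Each parameter will have a *record* of generation $j$, which determines its earlier records. The records that occur are the nodes of a tree. The *basic record* consists of $\sigma_1,\dots,\sigma_j$ and the half-open dyadic cube containing $b_\perp$ whose side lies in $(\delta_j^\alpha/2,\delta_j^\alpha]$. It has at most $2(2R^\alpha)^{m-1}$ extensions to the next generation. For each node, we choose a representative parameter having that record, with $b=0$ at the root.

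We shall use the following observation twice. Let $\tau_j=T\delta_j^{1+\alpha}$, with $T>0$. Suppose that, along the branch of each $(b,i)$, numbers $V_j$ satisfy

$$
|V_{j+1}-V_j-100\,\sigma_{j+1}\tau_j|\le17\tau_j. \tag{13}
$$

If the sequences for $(b,i)$ and $(b,i+1)$ agree up to generation $i-1$, then their limits satisfy

$$
v(b,i)-v(b,i+1)\ge100\tau_{i-1}-100\tau_i-34\sum_{j\ge i-1}\tau_j>0, \tag{14}
$$

because $R\ge8$.

*Proof of 1°.* We build two trees, labelled $+$ and $-$, with root cubes centred at $\pm2e_1$ in $\mathbb R^m$. Each parameter will give a critical point in each tree, and the two critical values will be equal. The trees share the corrections that enforce this equality, and each records the other's corrections only after a delay. This sharing and delay produce the exponent $1-\frac1{2m}$.

Since $\frac12+m\alpha<m$, we can choose $\kappa\in(\frac\alpha{1+\alpha},1)$ such that

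$$
\alpha(m-1)+\tfrac12(1+\alpha)(1+\kappa)<m. \tag{15}
$$

Let $n$ be the least integer with $2^{2n-1}>R^{1+\alpha}+1$. Then $2^{2n}\le16R^{1+\alpha}$. At generation $j\ge1$, each parameter will receive two digits $d_j^\pm\in\{0,\dots,2^n-1\}$. Its record $\nu_j^\pm$ consists of:

- the basic record;
- the digits $d_1^\pm,\dots,d_j^\pm$;
- the first $\lfloor\kappa nj\rfloor$ bits of the string $d_1^\mp\cdots d_j^\mp$, with each digit written using $n$ bits.

A record has at most $2(2R^\alpha)^{m-1}2^n2^{\kappa n+1}$ extensions. By (15), this is at most $(R/2)^m$ for large $R$. Fix such an $R$. The slope $b_\nu$ is the vector $b$ of the representative of $\nu$.

Put

$$
\gamma=\frac{\alpha}{(1+\alpha)\kappa}<1,\qquad\Lambda=R^2T^\gamma+2m .
$$

Since $\gamma<1$, we can choose $T\ge4$ so large that

$$
\Lambda\sqrt m\le\tfrac14TR^{-1-\alpha}. \tag{16}
$$

We construct the digits inductively so that, for every parameter,

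$$
\bigl|V_{\nu_j^+}(b)-V_{\nu_j^-}(b)\bigr|\le\tau_j. \tag{17}
$$

For $j=0$, the left side is $4b_1\le T$.

Assume (17) up to generation $j$. We first show that

$$
|b-b_{\nu_j^\pm}|\le\Lambda\delta_j^\alpha. \tag{18}
$$

Let two parameters, with vectors $b$ and $\bar b$, have the same record of generation $j$ in one of the trees. Then $|b_\perp-\bar b_\perp|\le\sqrt m\,\delta_j^\alpha$. This record determines *both* records of generation $l=\lfloor\kappa j\rfloor$. Subtracting the two instances of (17) at that generation gives

$$
|\langle b-\bar b,\,y_{\nu_l^+}-y_{\nu_l^-}\rangle|\le2\tau_l .
$$

The first coordinate of $y_{\nu_l^+}-y_{\nu_l^-}$ is at least $3$, and its other coordinates have absolute value at most $1$. Since also $|b_1-\bar b_1|\le1$, we obtain

$$
|b_1-\bar b_1|\le\min\{1,\tau_l\}+m\delta_j^\alpha .
$$

Finally, $\delta_l\le R\delta_j^\kappa$ implies

$$
\min\{1,\tau_l\}\le\tau_l^\gamma=T^\gamma\delta_l^{\alpha/\kappa}\le R^2T^\gamma\delta_j^\alpha .
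$$

This proves (18).

Now let $D$ be the nearest integer to $(V_{\nu_j^+}(b)-V_{\nu_j^-}(b))/\tau_{j+1}$, rounding upwards in a tie. By (17), $|D|\le R^{1+\alpha}+1$. Define the next digits by

$$
D+2^{2n-1}=2^nd_{j+1}^++d_{j+1}^- .
$$

This determines the nodes of generation $j+1$. Give them the offsets

$$
\begin{aligned}
o^+&=100\,\sigma_{j+1}\tau_j-(2^nd_{j+1}^+-2^{2n-1})\tau_{j+1},\\
o^-&=100\,\sigma_{j+1}\tau_j+d_{j+1}^-\tau_{j+1}.
\end{aligned}
$$

Each offset depends only on the corresponding record, and $o^+-o^-=-D\tau_{j+1}$. By (16) and (18), the last term in (12) has absolute value at most $\tau_{j+1}/4$ in either tree. The rounding error is at most $\tau_{j+1}/2$. Thus (17) holds at generation $j+1$, completing the induction. The same estimates, with $2^{2n}\tau_{j+1}\le16\tau_j$, give (13).

By (18) and the formulas for the offsets, Lemma 5.2 applies to both trees. Let $F$ be the sum of the two resulting functions, whose supports are disjoint. The limit points $y^\pm(b,i)$ of the two branches satisfy

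$$
\nabla F(y^\pm(b,i))=b,\qquad F(y^\pm(b,i))-\langle b,y^\pm(b,i)\rangle=v(b,i),
$$

with the same value for both signs, by (17). The records of $(b,i)$ and $(b,i+1)$ agree up to generation $i-1$. Hence $v(b,i)$ is strictly decreasing in $i$, by (14).

Set $p_k(b)=y^+(b,k+1)$ for even $k$, and $p_k(b)=y^-(b,k+1)$ for odd $k$. These maps are Borel, since each record is determined by finitely many affine inequalities in $b$. Parameters with indices $i<i'$ have different records at generation $i$, so their limit points are at distance at least $\delta_i$. All the assumptions of Lemma 5.1 hold. The resulting sequence $(y_k)$ alternates between the two root cubes and does not converge.

*Proof of 2°.* Here $m\ge3$. Write $y=(t,z)\in\mathbb R\times\mathbb R^{m-1}$, and use one tree in $\mathbb R^{m-1}$. A record consists of the basic record and the half-open dyadic interval containing $b_1$ whose length lies in $(\delta_j^{1+\alpha}/2,\delta_j^{1+\alpha}]$. It has at most $2^{m+1}R^{1+m\alpha}$ extensions. Since $1+m\alpha<m-1$, this is at most $(R/2)^{m-1}$ for large $R$. Denote the limit point of a branch by $z(b,i)$.

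Apply Lemma 5.2 twice. First take all slopes to be zero, and let each offset be the change in the representative's coordinate $b_1$ from parent to child. This gives a function $G_1$ with

$$
G_1(z(b,i))=b_1,\qquad\nabla G_1(z(b,i))=0 .
$$

Next take the representative's vector $b_\perp$ as slope and $100\sigma_{j+1}\tau_j$ as offset, with $T=m$. This gives a function $G_0$ with $\nabla G_0(z(b,i))=b_\perp$. The last term in (12), evaluated at $b_\perp$, has absolute value at most $\tau_j$. Thus (14) shows that

$$
v(b,i)=G_0(z(b,i))-\langle b_\perp,z(b,i)\rangle
$$

is strictly decreasing in $i$.

The function $F(t,z)=G_0(z)+tG_1(z)$ has an $\alpha$-Hölder gradient on bounded sets. At every point $y=(t,z(b,i))$, it satisfies $\nabla F(y)=b$ and $F(y)-\langle b,y\rangle=v(b,i)$. Put

$$
p_k(b)=\bigl(\sin\sqrt k,\ z(b,k+1)\bigr).
$$

Measurability and separation follow as in 1°, so Lemma 5.1 applies. The points $z(b,i)$ and $z(b,i+1)$ lie in a common cube of generation $i-1$. Hence $p_{k+1}(b)-p_k(b)\to0$, while the first coordinates do not converge. ∎

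We close with an application in which the objective function has no smoothness at all.

**Example 5.4:** Let $u:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be proper and convex, and let $w:\mathbb R^m\to\mathbb R$ be convex. Starting from $y_0\in\operatorname{dom}u$, the DC algorithm for $u-w-\langle b,\cdot\rangle$ chooses

$$
x_k\in\partial w(y_{k-1}),\qquad y_k\in\operatorname*{argmin}_y\{u(y)-\langle x_k+b,y\rangle\}.
$$

Convergence of its iterates has been studied for subanalytic data [20].

Suppose that $(y_k)$ stays in the ball $j\mathbb B$, where $j$ is an integer. Then it is generated by a run of Algorithm 3.1 with

$$
D_1=\partial w(j\mathbb B),\qquad D_2=j\mathbb B\cap\operatorname{dom}u,\qquad A(x,y)=w^*(x)-\langle x,y\rangle+u(y),\qquad B=1,
$$

where $w^*$ is the convex conjugate of $w$. The set $D_1$ is bounded, and $A\ge u-w$ is bounded below. Hypothesis (H$_1$) holds with $h=u$ and $q(x,y)=-x$.

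Apply Theorem 4.1 and take the union of the exceptional sets over $j$. It follows that, for any such pair $u,w$ and almost every $b$, every bounded sequence $(y_k)$ generated by the DC algorithm converges.
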